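# AdaBelief as Adam at Batch Size Zero: Implicit Bias and Test Error in Separable Linear Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaBelief centers the second moment of Adam, and was reported to generalize as well as SGD in cases where Adam does not. We prove such an effect for linear classifiers. We study the minibatch algorithms with momentum, sampling with replacement, a polynomially decaying learning rate and stabilizer $\epsilon=0$. The data are separable, have no zero entries, and are not separated by any single feature.

As $\beta_2\to1$, the limiting directions of Adam with batch size $b$ approach an explicit set $\mathcal D_b$. Those of AdaBelief approach $\mathcal D_0$, uniformly in the batch size. For AdaBelief the same holds at any fixed $\beta_2$ as $b\to\infty$. For $\pm1$ features satisfying a spectral condition, the limit minimizes a penalty between $\ell_2$ and $\ell_1$ for AdaBelief, and between $\ell_2$ and $\ell_\infty$ for Adam.

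In a high-dimensional model with independent sub-Gaussian features and sparse signal, we find the exact asymptotic test errors of these limits. When the features are standardized, the errors are ordered as AdaBelief $\le$ SGD $\le$ Adam.

## 1 Introduction

A separable training set has many separators, and the optimizer decides which one is learned. Gradient descent and SGD select the direction of maximum Euclidean margin [1, 2]. Full-batch Adam with $\epsilon=0$ and a decaying learning rate maximizes the $\ell_\infty$ margin instead [3].

Zhuang et al. [4] proposed AdaBelief, which divides the momentum by the size of the prediction error $g_t-m_t$. Their experiments show SGD-level accuracy, and they suggest that centering keeps the update from degenerating into sign descent. Their theorems bound regret and gradient norms, so they do not say which solution is learned or how well it predicts.

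We address both questions under the assumptions of Sec. 2.1. The limit $t\to\infty$ is taken first, followed by $\beta_2\to1$ or, for AdaBelief only, by $b\to\infty$. Our results are as follows.

- **Centering sets the effective batch size to zero** (Theorem 2.1). The result concerns the stochastic iterates themselves and does not assume that their direction converges.
- **For $\pm1$ features, Adam and AdaBelief depart from SGD in opposite ways** (Theorems 2.2 and 2.3). AdaBelief keeps a fraction of the Euclidean margin that depends only on the accuracy of the best single feature. Under a spectral condition, we identify the convex penalty that each method minimizes.
- **The generalization gap has a closed form in a sparse high-dimensional model** (Theorem 3.1). Suppose that the signal features have class means $\pm\mu$ and variance $\sigma^2$, and the noise features have variance 1. The sample sizes that AdaBelief, SGD and Adam need for a given error are then in the asymptotic ratio $\sigma^2:1:\sigma^2+b\mu^2$.

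## 2 Methods

### 2.1 Details of the setting

**Notations**

- $x_1,\dots,x_n\in\mathbb R^d$ are the examples multiplied by their labels.
- The loss is $f(\theta)=\frac1n\sum_j\ell(\langle x_j,\theta\rangle)$, where $\ell(u)=e^{-u}$ or $\ell(u)=\log(1+e^{-u})$.
- $g_t$ is the average gradient at $\theta_{t-1}$ of $b$ examples drawn independently and uniformly.
- $\beta_1,\beta_2\in(0,1)$, and $\alpha_t=\alpha t^{-\kappa}$ with $\alpha>0$ and $0<\kappa\le1$.
- $\|\cdot\|$ is the Euclidean norm and $\circ$ is the entrywise product. Scalar functions act on vectors entrywise.

Both optimizers start from an arbitrary $\theta_0$ and from $m_0=s_0=0$:

$$
m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad s_t=\beta_2s_{t-1}+(1-\beta_2)r_t^2,
$$

$$
\theta_t=\theta_{t-1}-\alpha_t\frac{m_t/(1-\beta_1^t)}{\sqrt{s_t/(1-\beta_2^t)}},\qquad
r_t=\begin{cases}g_t&\text{(Adam)},\\ g_t-m_t&\text{(AdaBelief)}.\end{cases}
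$$

We use the convention $0/0=0$. As in [3], the stabilizer is zero, since a positive one would eventually dominate the vanishing gradients.

**Assumption A.** Some $\theta$ satisfies $\langle x_j,\theta\rangle>0$ for all $j$. No entry $x_{ji}$ is zero, and every feature takes both signs among $x_1,\dots,x_n$.

Let $\eta\in[1/n,1/2]$ be the largest number such that every feature takes each sign at least $\eta n$ times.

### 2.2 Intuitive explanation for the effect of centering

**AdaBelief removes the batch size from the direction.** Put $\omega_j=-\ell'(\langle x_j,\theta\rangle)$ and $q_j(\theta)=\omega_j/\sum_l\omega_l$. For $q$ in the probability simplex $\Delta$, define

$$
p(q)=\sum_jq_jx_j,\qquad M_i(q)=n\sum_jq_j^2x_{ji}^2 .
$$

After division by $\frac1n\sum_l\omega_l$, coordinate $i$ of the stochastic gradient has mean $-p_i$, variance $(M_i-p_i^2)/b$, and second moment $(M_i+(b-1)p_i^2)/b$. Adam estimates the second moment, while AdaBelief estimates a multiple of the variance. Their mean updates should therefore be proportional to

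$$
h_B(q)_i=\frac{p_i}{\sqrt{M_i+(B-1)p_i^2}}=\psi_B(z_i),\qquad z_i=\frac{p_i}{\sqrt{M_i}},\quad \psi_B(z)=\frac z{\sqrt{1+(B-1)z^2}},\tag{1}
$$

with $B=b$ for Adam and $B=0$ for AdaBelief. Applying Cauchy–Schwarz to the terms of $p_i$ that share its sign gives

$$
z_i^2\le1-\eta.\tag{2}
$$

Hence $h_B$ is continuous on $\Delta$.

**AdaBelief amplifies consistent features.** The number $z_i$ measures how well the examples agree about feature $i$. All the maps $\psi_B$ have slope 1 at zero, so they treat uninformative features alike. On informative features, $\psi_B$ shrinks the update when $B>1$ and enlarges it when $B=0$.

### 2.3 Implicit bias analysis

The weights $q(\theta_t)$ are not known to converge, so we work with their distribution over time. A probability measure $\nu$ on $\Delta$ is an *equilibrium* of a map $h$ if the vector $v=\int h\,d\nu$ satisfies

$$
\langle x_j,v\rangle\ge\int\langle p,h\rangle\,d\nu\qquad\text{for all }j.\tag{3}
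$$

Let $\mathcal D_B$ be the set of directions $v/\|v\|$ of the equilibria of $h_B$. Under Assumption A the right side of (3) is bounded below by a positive constant. Thus $v\ne0$, and every direction in $\mathcal D_B$ separates the data. All proofs are in the appendix.

**Theorem 2.1 (Effective batch size).** *Fix data satisfying Assumption A, and fix $\beta_1$, $\kappa$ and $\delta>0$. Almost surely,*

$$
\limsup_{t\to\infty}\ \operatorname{dist}\big(\theta_t/\|\theta_t\|,\ \mathcal D_B\big)\le\delta
$$

*in each of the following cases:*

1. *Adam with fixed $b$, with $B=b$, for all $\beta_2$ close enough to 1.*
2. *AdaBelief, with $B=0$, for all $\beta_2$ close enough to 1. The threshold does not depend on $b$.*
3. *AdaBelief with any fixed $\beta_2$, with $B=0$, for all large enough $b$.*

We next describe $\mathcal D_B$ for binary features. Let $\gamma$ be the maximum Euclidean margin, attained by the unit vector $w^*$. Following [1, 2], we call $w^*$ the SGD direction. Let $\gamma_\infty=\max_{\|w\|_\infty\le1}\min_j\langle x_j,w\rangle$.

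**Theorem 2.2 (Comparison with SGD).** *Let Assumption A hold with $x_{ji}\in\{\pm1\}$. Every $w\in\mathcal D_0$ satisfies*

$$
\min_j\langle x_j,w\rangle\ge\frac{2\eta^{1/4}}{1+\eta^{1/2}}\,\gamma,\qquad \|w-w^*\|\le3\eta^{-3/2}\gamma^2\|w^*\|_\infty^2 .
$$

*For $b\ge2$, every $w\in\mathcal D_b$ satisfies $\min_j\langle x_j,w\rangle/\|w\|_\infty\ge\gamma_\infty-d\sqrt{n/(b-1)}$.*

For example, suppose that no feature or negated feature is more than 75% accurate. Then the AdaBelief limits keep at least 94% of the Euclidean margin, in every dimension. The Adam limits approach the maximum $\ell_\infty$ margin as the batch grows.

**Theorem 2.3 (Exact penalty).** *Let Assumption A hold with $x_{ji}\in\{\pm1\}$. Put $\Lambda=1/\eta$ if $B=0$ and $\Lambda=B$ if $B\ge1$. Suppose that*

$$
|B-1|\,\Lambda^{3/4}\sqrt n\,\max_{q\in\Delta}\|z(q)\|_6^3\ <\ s_*:=\min_{\|y\|=1,\ \sum_jy_j=0}\Big\|\sum_jy_jx_j\Big\|.\tag{4}
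$$

*Then $\mathcal D_B$ is a single point. For some $\gamma_B>0$, it is the direction of the unique solution of*

$$
\min_v\ \sum_iR_B(v_i)\quad\text{subject to}\quad\langle x_j,v\rangle\ge\gamma_B\ \text{ for all }j,
$$

*where*

$$
R_0(v)=\sqrt{1+v^2},\qquad R_1(v)=\frac{v^2}2,\qquad R_B(v)=-\frac{\sqrt{1-(B-1)v^2}}{B-1}\quad(B\ge2),
$$

*and $R_B=+\infty$ where the square root is undefined.*

The AdaBelief penalty $R_0$ grows like $|v|$. The Adam penalty for $b\ge2$ confines the weights to a cube. Appendix B shows that (4) holds with probability tending to one for $\pm1$ data from the model of the next section.

## 3 Test error

**Data model.** Fix a constant $K$. The signed examples are independent copies of a vector $x$ with independent coordinates.

- Every coordinate $x^{(i)}$ has sub-Gaussian norm at most $K$, takes each sign with probability at least $1/K$, and satisfies $\mathbb P(|x^{(i)}|\le t)\le Kt$ for all $t>0$.
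- The first $k$ coordinates are signal features, with means $\mu_i$ and variances $\sigma_i^2$.
- The remaining coordinates are symmetric noise features of variance 1.

Gaussian mixtures and binary naive Bayes models of this form are included. We let $n\to\infty$ with

$$
\log d=o(n),\qquad \lambda:=d/n\ge\log^2d,\qquad k\le K\sqrt\lambda .
$$

Write $\operatorname{err}(w)=\mathbb P_x(\langle x,w\rangle\le0)$, and let $\Phi$ be the standard normal distribution function.

**Theorem 3.1 (Asymptotic test error).** *Fix $B\in\{0,1,2,\dots\}$. In this model, Assumption A holds with probability tending to one. Uniformly over unit vectors $w$ within distance $1/d$ of $\mathcal D_B$,*

$$
\operatorname{err}(w)=\Phi\Big(-\sqrt{\tfrac nd}\ \sum_{i\le k}\frac{\mu_i^2}{\sqrt{\sigma_i^2+B\mu_i^2}}\Big)+o_{\mathbb P}(1).
$$

*The SGD direction satisfies*

$$
\operatorname{err}(w^*)=\Phi\Big(-\sqrt{\tfrac nd}\ \sum_{i\le k}\mu_i^2\Big)+o_{\mathbb P}(1).
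$$

The first formula applies to all sufficiently late iterates whenever the hyperparameters lie in the range given by Theorem 2.1 with $\delta=1/(2d)$.

**Comparison of the optimizers.** Take $k$ signal features with a common mean $\mu\ne0$ and a common variance $\sigma^2$. Within the regime above, reaching error $\Phi(-a)$ for fixed $a>0$ takes $n\sim a^2d/(k^2\mu^4)$ examples, multiplied by the following factor.

| Signal variance | AdaBelief | SGD | Adam |
|---|---|---|---|
| General $\sigma^2$ | $\sigma^2$ | $1$ | $\sigma^2+b\mu^2$ |
| Same as the noise, $\sigma^2=1$ | $1$ | $1$ | $1+b\mu^2$ |
| Standardized, $\sigma^2+\mu^2=1$ | $1-\mu^2$ | $1$ | $1+(b-1)\mu^2$ |

Adam's sample size grows linearly with the batch size, and centering removes exactly this term. AdaBelief matches SGD when the variances are equal and improves on it when the features are standardized. It is worse than SGD when $\sigma>1$.

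**Remarks.** Sampling noise is essential, even though Theorem 2.1 allows arbitrarily large batches. Suppose that gradients are exact and $\theta_0=0$. Suppose also that $\operatorname{sign}(\sum_jx_j)$ has no zero entry and gives all examples the same margin. Along its span every gradient is a multiple of $\sum_jx_j$, so AdaBelief stays on that span, as Adam does. This is the argument of Wilson et al. [5].

## 4 Related works

The closest work is that of Baek, Song and Yun [6] on incremental Adam with one example per step. They prove a Euclidean bias for examples whose entries have equal magnitude. For general data they study a $\beta_2\to1$ proxy and, assuming that its direction converges, characterize the limit by a fixed-point equation. Our map $h_1$ corresponds to their proxy. We treat random batches of every size and the centered denominator, without a convergence hypothesis, and we derive test errors.

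The $\ell_\infty$ bias of deterministic Adam and AdamW is studied in [3, 7, 8]. Its dependence on the stabilizer and the schedule is studied in [9, 10]. Generalization gaps between adaptive methods and gradient descent on constructed distributions appear in [5, 11]. The risk of the Euclidean maximum-margin classifier in high-dimensional mixtures is well studied [12], and we rederive it only as a baseline.

The variance interpretation of Adam is due to Balles and Hennig [13]. Parshakova, Gower and Orenstein [14] interpret centered Adam as whitened momentum. Our use of example weights and a smoothed margin follows Ji and Telgarsky [15]. Condition (3) is the usual no-regret condition from learning in games.

## 5 Conclusion

For separable linear classification, in the limits studied here, AdaBelief obeys the equilibrium conditions of Adam with the batch size set to zero. In a sparse high-dimensional model, this removes the part of Adam's generalization gap that grows with the batch size. We do not quantify the data-dependent thresholds on $\beta_2$ and $b$, or the training time. Extending the analysis to deep networks remains open.

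# Appendix

## A. Effective batch size (Theorem 2.1)

We consider two regimes. In **Regime I**, $\beta_2\to1$ and $b$ is arbitrary, for either optimizer. In **Regime II**, the optimizer is AdaBelief, $\beta_2$ is fixed and $b\to\infty$. Put

$$
A_T=\sum_{t\le T}\alpha_t,\qquad \operatorname{Av}(y_t)=\limsup_{T\to\infty}\frac1{A_T}\Big|\sum_{t\le T}\alpha_ty_t\Big|.
$$

Since $A_T\to\infty$, we may discard finitely many terms in such averages.

**Lemma A.1.** *In each regime there is $c>0$ with the following property. For every $\delta>0$, far enough into the regime, almost surely $\theta_t-\theta_{t-1}\to0$ and $\sum_{t\le T}\|\theta_t-\theta_{t-1}\|=O(A_T)$. Moreover, for each coordinate $i$ and each bounded Lipschitz $F:\mathbb R^d\to\mathbb R$, almost surely*

$$
\operatorname{Av}\Big(F(\theta_{t-1})\Big[\frac{(\theta_t-\theta_{t-1})_i}{\alpha_t\sqrt b}-c\,h_B(q(\theta_{t-1}))_i\Big]\Big)\le\delta\sup|F|.
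$$

**Proof.** Fix a coordinate and omit its index. Given the past, write $g_t=\bar g+\sigma\xi_t$, where $\bar g$ and $\sigma$ are the mean and standard deviation at $\theta_{t-1}$. The variable $\xi_t$ is a normalized sum of $b$ independent standardized variables, each bounded by $\sqrt n$. Hence $\mathbb E\xi_t^4\le n+3$.

Define $N(\theta)^2=\sigma^2+(B/b)\bar g^2$, so that $-\bar g/(\sqrt bN)=h_B$. By (2) and $\eta\ge1/n$,

$$
|g_t|\le\max_j\omega_j|x_{ji}|\le n\sqrt b\,N(\theta_{t-1}).\tag{5}
$$

Each $\log\omega_j$ is Lipschitz in $\theta$. For fixed $b$, a change of $o(1)$ in $\theta$ therefore changes both $N$ and the gradient of any fixed batch by $o(N)$, uniformly in $\theta$.

*Step 1: the residual is often large.* Far enough into either regime, there are constants $\varepsilon_0,\pi>0$, independent of the parameters that vary in that regime, such that

$$
\mathbb P\big(|\xi_t-y|\ge\varepsilon_0\sqrt{1+y^2}\ \big|\ \text{past}\big)\ge\pi\ \text{ for all }y\in\mathbb R,\qquad 1-\pi<\beta_2^{2/\kappa}.\tag{6}
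$$

In Regime I, the Paley–Zygmund inequality for $(\xi_t-y)^2$ gives $\varepsilon_0=1/2$ and $\pi=9/(128(n+3))$. For Regime II, note that for a standard Gaussian the probability in (6) tends to 1 as $\varepsilon_0\to0$, uniformly in $y$. Berry–Esseen transfers this to $\xi_t$ with error $O(\sqrt{n/b})$.

Take $y=-\bar g/\sigma$ for Adam and $y=(m_{t-1}-\bar g)/\sigma$ for AdaBelief. Thinning with auxiliary randomness produces independent Bernoulli$(\pi)$ variables $I_t$ such that $I_t=1$ implies the event in (6). Extend this sequence independently to $t\le0$. For AdaBelief we have $r_t=\beta_1(g_t-m_{t-1})$. Thus, for both optimizers and $t\ge1$,

$$
I_t=1\ \Longrightarrow\ |r_t|\ge\beta_1\varepsilon_0N(\theta_{t-1}).\tag{7}
$$

*Step 2: the steps vanish.* Let $Z_t=|m_t|/\sqrt{s_t}$. Constants in this step may depend on $b$ and $\beta_2$. For Adam, Cauchy–Schwarz bounds $Z_t$ once $\beta_2>\beta_1^2$.

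For AdaBelief, the identity $m_t-m_{t-1}=\frac{1-\beta_1}{\beta_1}r_t$ gives

$$
Z_t\le\beta_2^{-1/2}Z_{t-1}+C .
$$

When $I_t=1$, the event in (6) together with (5) gives

$$
|m_t|\le|m_{t-1}-\bar g|+|\bar g|+|g_t-m_{t-1}|\le C|r_t|,
$$

and hence $Z_t\le C$. Therefore $Z_t\le C\beta_2^{-G_t/2}$, where $G_t$ is the time since the last success of $I$.

By (6), $\sup_t\mathbb EZ_t^{4/\kappa}<\infty$. It follows that $\sum_t\mathbb E(\alpha_tZ_t)^{4/\kappa}<\infty$, so $\alpha_tZ_t\to0$ almost surely. This holds in every coordinate, and the bias-correction factor tends to 1. Thus $\theta_t-\theta_{t-1}\to0$.

*Step 3: small denominators contribute little.* Define

$$
V_t=-\frac{m_t}{\sqrt b\,N(\theta_{t-1})},\qquad U_t=\frac{s_t}{N(\theta_{t-1})^2}.
$$

By Step 2, consecutive values of $N$ have ratio tending to 1. Summing the geometric series for $m_t$ and $s_t$ with (5), we find that $U_t$ is bounded along the path and $\limsup|V_t|\le n$. For large $t$, (7) also gives

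$$
U_t\ge\beta_2^2U_{t-1}+(1-\beta_2)\beta_1^2\varepsilon_0^2I_t .
$$

Let $k_0=\lceil1/(1-\beta_2)\rceil$, and let $T_t$ be the time since the $k_0$-th most recent success. Then eventually $U_t\ge\beta_1^2\varepsilon_0^2\beta_2^{2T_t}$.

The sequence $\beta_2^{-2T_t}$ is stationary and ergodic. Since $T_t$ is at most a sum of $k_0$ independent geometric variables, the mean of this sequence is at most

$$
\Big(\frac{\pi}{\pi-(1-\beta_2^2)}\Big)^{k_0}.
$$

This stays bounded in both regimes. The ergodic theorem and summation by parts give $\operatorname{Av}(1/U_t)\le C_0$, with $C_0$ uniform in the regime.

In particular $\operatorname{Av}(Z_t)<\infty$. This proves the bound on the path length and makes the bias correction negligible. For $\tau>0$ put $\varphi_\tau(V,U)=V/\sqrt{\max(U,\tau)}$. Then

$$
\operatorname{Av}\big(|V_t/\sqrt{U_t}-\varphi_\tau(V_t,U_t)|\big)\le nC_0\sqrt\tau.\tag{8}
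$$

*Step 4: freezing the parameter.* Fix $L$. Run the moment recursions from zero on batches $t-L+1,\dots,t$, evaluating all gradients and $N$ at $\theta_{t-L}$. Call the normalized result $(V_t^L,U_t^L)$.

The steps vanish, the normalized moments are bounded, and the recursions forget their initial state geometrically. Hence

$$
\lim_{L\to\infty}\limsup_{t\to\infty}\big(|V_t-V_t^L|+|U_t-U_t^L|\big)=0 .
$$

We may thus replace $F(\theta_{t-1})\varphi_\tau(V_t,U_t)$ by the bounded variable $F(\theta_{t-L})\varphi_\tau(V_t^L,U_t^L)$, with an error that vanishes as $L\to\infty$.

Inside $\operatorname{Av}$, this variable may in turn be replaced by its conditional expectation at time $t-L$. Indeed, the differences form $L$ bounded martingale difference sequences, and $\sum_t\alpha_t^2/A_t^2\le\sum_tt^{-2}$. Martingale convergence and Kronecker's lemma therefore apply.

As $L\to\infty$, the conditional mean of $\varphi_\tau(V_t^L,U_t^L)$ converges uniformly to $\mathbb E_\theta\varphi_\tau(V,U)$ at $\theta=\theta_{t-L}$. Here $(V,U)$ is the stationary pair for the fixed parameter $\theta$.

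*Step 5: the stationary mean.* We have $\mathbb E_\theta V=h_B$ and $|V|\le n$. For AdaBelief the mean gradient cancels from the stationary residual:

$$
r_t/N=\xi_t-(1-\beta_1)\sum_{l\ge0}\beta_1^l\xi_{t-l}.\tag{9}
$$

In Regime I, $\mathbb EU$ equals 1 for Adam and $2\beta_1^2/(1+\beta_1)$ for AdaBelief. The variables $r_t^2/N^2$ have bounded variances and geometrically decaying covariances, uniformly in $\theta$ and $b$. Hence $\operatorname{Var}U=O(1-\beta_2)$. For small $\tau$, it follows that $\mathbb E_\theta\varphi_\tau(V,U)\to ch_B$ uniformly, with $c=(\mathbb EU)^{-1/2}$.

In Regime II, $\mathbb E_\theta(V-h_0)^2\le1/b$. By (9), $U$ is uniformly approximated in $L^1$ by fixed continuous functions of finitely many $\xi_t$. By Berry–Esseen, it converges in law, uniformly in $\theta$, to the variable $U_G$ obtained from standard Gaussian $\xi_t$.

The constant $c=\mathbb EU_G^{-1/2}$ is finite, because $U_G$ dominates a positive multiple of the squared norm of a nondegenerate two-dimensional Gaussian. It is the same for all coordinates. Thus $\mathbb E_\theta\varphi_\tau(V,U)\to ch_0$ uniformly, as $b\to\infty$ and then $\tau\to0$.

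To finish, choose $\tau$ small, go far enough into the regime, and let $L\to\infty$. The claim follows from (8), Steps 4 and 5, and the uniform continuity of $h_B(q(\theta))$. ∎

**Proof of Theorem 2.1.** Apply Lemma A.1 with a tolerance $\delta'$. Let $\nu_T$ put mass $\alpha_t/A_T$ at $q(\theta_{t-1})$ for each $t\le T$, and let $v_T=\theta_T/(c\sqrt bA_T)$. Taking $F=1$ gives

$$
\limsup_T\Big\|v_T-\int h_B\,d\nu_T\Big\|\le C\delta'.\tag{10}
$$

Consider the smoothed margin

$$
\Gamma(\theta)=\ell^{-1}\Big(\sum_j\ell_j\Big)\le\min_j\langle x_j,\theta\rangle,\qquad \ell_j=\ell(\langle x_j,\theta\rangle).
$$

For the exponential loss, $\nabla\Gamma=p$. For the logistic loss, $\nabla\Gamma=\sum_ja_jx_j$, where

$$
a_j=\frac{\omega_j}{1-e^{-\sum_l\ell_l}},\qquad \omega_j=1-e^{-\ell_j}.
$$

The $a_j$ lie in $(0,1]$, sum to at least 1, and have Lipschitz logarithms. In both cases $\nabla\Gamma$ is bounded and Lipschitz, and $\langle\nabla\Gamma,h_B\rangle\ge\langle p,h_B\rangle$.

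Expand $\Gamma(\theta_T)-\Gamma(\theta_0)$ along the path. The remainder is $O(\sum_{t\le T}\|\theta_t-\theta_{t-1}\|^2)=o(A_T)$. Lemma A.1 with $F=\partial_i\Gamma$ then gives

$$
\liminf_T\Big(\min_j\langle x_j,v_T\rangle-\int\langle p,h_B\rangle\,d\nu_T\Big)\ge-C\delta'.\tag{11}
$$

Probability measures on $\Delta$ form a weakly compact set, and $h_B$ is continuous. As $\delta'\to0$, pairs $(v,\nu)$ satisfying the bounds in (10) and (11) can therefore accumulate only at equilibria. Equilibrium vectors are bounded away from zero. Taking $\delta'$ small enough proves the theorem. ∎

## B. Binary features (Theorems 2.2 and 2.3)

For binary features, $M_i=\rho^2$ with $\rho=\sqrt n\|q\|\in[1,\sqrt n]$. Put $H(q)=\rho\,h_B(q)=\rho\,\psi_B(p/\rho)$.

For any data and any map $h$, averaging (3) over $j$ gives

$$
\int\langle p-p',h\rangle\,d\nu\le0\qquad\text{for every }p'\in\operatorname{conv}\{x_j\}.\tag{12}
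$$

**Proof of Theorem 2.2.** The point of least norm in the convex hull is $p^*=\gamma w^*$. Hence $\|p\|\ge\gamma$ and $\langle p-p^*,p^*\rangle\ge0$.

*Margin.* By (2), $H=Pp$ for a diagonal matrix $P$ with entries in $[1,\eta^{-1/2}]$. Kantorovich's inequality states that $\langle p,Pp\rangle\ge\frac{2\sqrt a}{1+a}\|p\|\|Pp\|$ when $I\preceq P\preceq aI$. Therefore

$$
\langle p,h_0\rangle\ge\frac{2\eta^{1/4}}{1+\eta^{1/2}}\,\gamma\,\|h_0\| .
$$

Integrate, and use (3) together with $\int\|h_0\|\,d\nu\ge\|v\|$.

*Direction.* Let $\zeta=\|p^*\|_\infty^2$. If $\zeta>1/2$, the claimed bound exceeds 2, so assume $\zeta\le1/2$. Put $H^*=\rho\,\psi_0(p^*/\rho)$. Since $(1-y)^{-1/2}-1\le y$ on $[0,1/2]$, we have $\|H^*-p^*\|\le\zeta\gamma$.

The map $y\mapsto\rho\psi_0(y/\rho)$ has derivative in $[1,\eta^{-3/2}]$ on the interval $|y|\le\rho\sqrt{1-\eta}$. This interval contains both $p_i$ and $p_i^*$. Thus

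$$
\|p-p^*\|^2\le\langle p-p^*,H-H^*\rangle\le\langle p-p^*,H\rangle+\zeta\gamma\|p-p^*\| .
$$

Let $\tilde\nu$ be the probability measure proportional to $\nu/\rho$. Integrating and using (12) and Jensen's inequality gives $\int\|p-p^*\|\,d\tilde\nu\le\zeta\gamma$. Hence

$$
\Big\|\int H\,d\tilde\nu-p^*\Big\|\le(\eta^{-3/2}+1)\,\zeta\gamma .
$$

The integral is a positive multiple of $v$. Normalizing gives $\|w-w^*\|\le2(\eta^{-3/2}+1)\zeta\le3\eta^{-3/2}\zeta$.

*Adam.* From (1), $\|\sqrt{b-1}\,h_b\|_\infty\le1$ and

$$
\langle p,\sqrt{b-1}\,h_b\rangle\ge\|p\|_1-d\sqrt{n/(b-1)}\ge\gamma_\infty-d\sqrt{n/(b-1)} .
$$

Now apply (3), using that $v$ has positive margin. ∎

**Proof of Theorem 2.3.** By the Hartman–Stampacchia theorem, a continuous variational inequality on a compact convex set has a solution. So there is $q^\circ\in\Delta$ such that $p^\circ=p(q^\circ)$ and $v^\circ=h_B(q^\circ)$ satisfy

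$$
\langle x_j,v^\circ\rangle\ge\gamma_B:=\langle p^\circ,v^\circ\rangle>0\qquad\text{for all }j.\tag{13}
$$

Equality necessarily holds on the support of $q^\circ$. In particular, the point mass at $q^\circ$ is an equilibrium.

Let $q\ne q^\circ$, and differentiate along the segment from $q^\circ$ to $q$. We have $\dot p=p(q)-p^\circ\neq0$ and $|\dot\rho|\le\sqrt n\|q-q^\circ\|\le\sqrt n\|\dot p\|/s_*$. Also

$$
\dot H=P\big(\dot p+(B-1)z^3\dot\rho\big),\qquad P=\operatorname{diag}\big((1+(B-1)z_i^2)^{-3/2}\big).
$$

The condition number of $P$ is at most $\Lambda^{3/2}$. Cauchy–Schwarz in the $P$-inner product and (4) give

$$
\langle\dot p,\dot H\rangle\ge\langle\dot p,P\dot p\rangle\big(1-|B-1|\Lambda^{3/4}\sqrt n\,\|z\|_6^3/s_*\big)>0 .
$$

Integrating and using (13) shows that $\langle p(q)-p^\circ,h_B(q)\rangle>0$. By (12), the point mass at $q^\circ$ is the only equilibrium.

Finally, $R_B'=\psi_B^{-1}$, so

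$$
R_B'(v^\circ)=z(q^\circ)=\sum_j\frac{q_j^\circ}{\sqrt n\|q^\circ\|}\,x_j .
$$

Together with (13), these are the KKT conditions of the stated strictly convex program. ∎

**Condition (4) for random data.** Consider the model of Sec. 3 with $\pm1$ features and fixed $B$. The noise features form a $(d-k)\times n$ Rademacher matrix $\Xi$. Its least singular value is at least $\sqrt d/2$ with probability tending to one [16, Sec. 4.6], so $s_*\ge\sqrt d/2$.

The sub-Gaussian Chevet inequality [16, Sec. 8.7] gives $\mathbb E\|\Xi\|_{2\to6}\le C(\sqrt n+d^{1/6})$. Hence

$$
\max_q\|z(q)\|_6^6\le k+O_{\mathbb P}(1+d/n^3)=o_{\mathbb P}(d/n),
$$

which implies (4) with probability tending to one.

## C. Test error (Theorem 3.1)

Constants depend only on $K$ and $B$. Statements about the sample hold with probability tending to one, and all $o(1)$ terms are uniform in $q$. Subscripts $S$ and $N$ denote the signal and noise coordinates.

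Let $u$ be the uniform vector in $\Delta$, and put $\bar p=p(u)$. Write

$$
q-u=\frac{D}{\sqrt n}\,e,\qquad D\ge0,\quad\|e\|=1 .
$$

We show that $D$ is small on average under every equilibrium.

*Step 1: a good event.* Hoeffding's inequality, Bernstein's inequality and union bounds give the following:

- $\eta\ge1/(2K)$, and $d^{-3}\le|x_{ji}|\le d$ for all $i,j$.
- The empirical first and second moments of all features are within $o(1)$ of their expectations.
- $\|\bar p_N\|^2=\lambda(1+o(1))$.
- $\max_j\sum_{i\le k}x_{ji}^2\le C(k+\log n)\le C\sqrt\lambda$.

By (2), we may alter $\psi_B$ outside the range $z^2\le1-1/(2K)$ without changing $h=h_B$ on this event. We use an alteration $\psi$ that is $C$-Lipschitz and satisfies $|\psi(z)-z|\le C|z|^3$ on $[-1,1]$.

*Step 2: one noise feature.* Fix $q$, and let $\xi\in\mathbb R^n$ be a noise column. Put $M=n\|q\circ\xi\|^2$ and $z=\langle q,\xi\rangle/\sqrt M$. Given the magnitudes $|\xi_j|$, the variable $\sqrt n\,z$ is a Rademacher sum of unit variance. It is therefore sub-Gaussian with an absolute constant.

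Expanding $q_j^2$ gives

$$
M=1+D^2W+E,\qquad W=\|e\circ\xi\|^2,\qquad E=\sum_j\big(2q_j-\tfrac1n\big)(\xi_j^2-1).
$$

Here $\mathbb EW=1$, $\mathbb EW^2\le C$ and $\|E\|_{L^4}\le C(1+D)/\sqrt n$. Also $|\sqrt M-\sqrt{1+D^2W}|\le|E|$.

Averaging over the signs and applying Cauchy–Schwarz,

$$
n\,\mathbb E[\langle q-u,\xi\rangle z]=n\,\mathbb E\frac{\|q\circ\xi\|^2-\langle u\circ\xi,q\circ\xi\rangle}{\sqrt M}\ge\mathbb E\sqrt M-\sqrt n\,\mathbb E\|u\circ\xi\|\ge\mathbb E\sqrt M-1 .
$$

By Paley–Zygmund, $W\ge1/2$ with probability bounded below. Replacing $z$ by $\psi(z)$ changes the left side by at most $CD/n$. Therefore

$$
D\,\mathbb E\big[\langle e,\xi\rangle\sqrt n\,\psi(z)\big]\ge c\,\frac{D^2}{1+D}-\frac{C(1+D)}{\sqrt n}.\tag{14}
$$

Next, we have the identity

$$
\sqrt n\,(z-\langle u,\xi\rangle)=\sqrt n\,z\,(1-\sqrt M)+D\langle e,\xi\rangle,
$$

and $|1-\sqrt M|\le D\sqrt W+|E|$. Hölder's inequality gives

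$$
\mathbb E\big[n(\psi(z)-\langle u,\xi\rangle)^2\big]\le C(D^2+1/n).\tag{15}
$$

*Step 3: all noise features.* Regard $(e,q)$ as a free pair in the unit sphere times $\Delta$. The variables inside the expectations in (14) and (15) have bounded sub-exponential norms. On the good event they are $d^{C}$-Lipschitz in $(e,q)$, because $\sqrt M\ge d^{-3}$.

Take a net of mesh $d^{-C-1}$, which has size $\exp(O(n\log d))$. By Bernstein's inequality, the averages of these variables over the noise columns differ from their expectations by $O(\sqrt{n\log d/d})=o(1)$, uniformly in $(e,q)$. Hence

$$
\langle p_N-\bar p_N,h_N\rangle\ge\lambda\Big(c\,\frac{D^2}{1+D}-o(1)(1+D)\Big),\qquad\|h_N-\bar p_N\|\le\sqrt\lambda\,(CD+o(1)).\tag{16}
$$

*Step 4: signal features.* Let $\xi^i$ be column $i\le k$. The assumptions bound $\mu_i^2+\sigma_i^2$, and hence $M_i(u)$, above and away from zero. We have

$$
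|p_i-\bar p_i|\le CD,\qquad \big|\sqrt{M_i(q)}-\sqrt{M_i(u)}\big|\le D\|e\circ\xi^i\|.
$$

Since $|z_i|\le1$, it follows that $|z_i(q)-z_i(u)|\le CD(1+\|e\circ\xi^i\|)$. Step 1 also gives $\sum_{i\le k}\|e\circ\xi^i\|^2\le C\sqrt\lambda$.

Put $a_i=\mu_i/\sqrt{\sigma_i^2+B\mu_i^2}$, so that $h_i(u)=a_i+o(1)$. Using $|h_i|\le C$ and $k\le K\sqrt\lambda$, we obtain

$$
|\langle p_S-\bar p_S,h_S\rangle|\le CD\sqrt\lambda,\qquad\|h_S-a\|_1\le\sqrt\lambda\,(CD+o(1)).\tag{17}
$$

*Step 5: equilibria.* Let $\nu$ be an equilibrium, and put $\bar D=\int D\,d\nu$. Insert (16) and (17) into (12) with $p'=\bar p$. The function $D^2/(1+D)$ is convex, so

$$
\frac{\bar D^2}{1+\bar D}\le o(1)(1+\bar D).
$$

Hence $\bar D=o(1)$. Integrating the second bounds in (16) and (17) gives

$$
\|v_N-\bar p_N\|=o(\sqrt\lambda),\qquad\|v_S-a\|_1=o(\sqrt\lambda).\tag{18}
$$

This also proves separability. Otherwise $p(q)=0$ for some $q$, and the point mass at $q$ would be an equilibrium with $v=0$, contradicting (18). Thus Assumption A holds.

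Since $\|v\|=O(\sqrt\lambda)$, the estimates (18) remain true for $\|v\|w$ whenever $\|w-v/\|v\|\|\le1/d$.

*Step 6: a fresh example.* Condition on the sample. By (18) and $\operatorname{Var}\langle x_S,a\rangle=O(k)$,

$$
\frac{\langle x,v\rangle}{\sqrt\lambda}=\frac1{\sqrt\lambda}\sum_{i\le k}\mu_ia_i+\frac{\langle x_N,\bar p_N\rangle}{\sqrt\lambda}+o_{L^1}(1).
$$

We have $\|\bar p_N\|^2\sim\lambda$ and $\|\bar p_N\|_\infty=o(1)$. By Berry–Esseen, the second term is asymptotically standard normal. This proves the first formula.

*Step 7: SGD.* Take $h(q)=p/\rho$, where $\rho=\sqrt n\|q\|=\sqrt{1+D^2}$. The point mass at a minimizer of $\|p\|$ is an equilibrium of this map, and its direction is $w^*$.

For a noise column, $\sqrt n\,h_i$ is sub-Gaussian with bounded norm, and

$$
n\,\mathbb E[\langle q-u,\xi\rangle h_i]=\frac{D^2}{\rho},\qquad \sqrt n\,(h_i-\bar p_i)=\sqrt n\,h_i(1-\rho)+D\langle e,\xi\rangle .
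$$

Since $|1-\rho|\le D$, the bounds (14) and (15) hold with $h_i$ in place of $\psi(z)$. Step 3 then gives (16).

For a signal column, $|h_i|\le C$ and $|h_i-\bar p_i|\le CD$. Thus (17) holds with $a_i=\mu_i$. Steps 5 and 6 now give the second formula. ∎
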